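# Stochastic Submodular Probing under Several Exact Budgets: The Price of Choosing the Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies stochastic submodular probing with state-dependent costs and rejections under a fixed number $d$ of budgets, none of which may be exceeded. Deterministic instances admit the ratio $1-1/e-\varepsilon$ for every fixed $d$. We show that with arbitrary state-dependent cost vectors and an adaptively chosen probing order, the achievable ratio decays polynomially in $d$. For every $\varepsilon>0$ and every sufficiently large constant $d$, approximating the optimal policy within $d^{-1/3+\varepsilon}$ is NP-hard, even for additive utilities, when costs are given in binary. For monotone submodular utilities we give an $\Omega(d^{-1/2})$-approximation that runs in polynomial time for fixed $d$. If instead items arrive in a known order, the best policy for that order can be approximated within $\frac{e-1}{2e-1}-\varepsilon$ for every fixed $d$. The ratio $1-1/e$ is NP-hard in that setting already for two budgets.

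## 1. Introduction

This paper concerns the probing model of Tang (2019). Each item has an independent random state, which determines both its contribution to a monotone submodular utility and its cost. A policy chooses which item to probe next, sees its state, and must accept or reject it on the spot. Tang gave a $\frac{1-1/e}{16}$-approximation for one budget and observed that it works in any arrival order. We ask how well the optimal policy can be approximated under $d$ budgets, and whether control over the order affects the answer. Throughout, $d$ is a constant, budgets must hold in every realization, and cost vectors may depend arbitrarily on the state.

- When the policy chooses the order, the ratio $1/(100\sqrt d)$ is achievable in time $n^{O(d)}$, where $n$ is the input length (Theorem 1). The usual expected-cost relaxation cannot certify more than $O(1/d)$.
- For large constant $d$, the ratio $d^{-1/3+\varepsilon}$ is NP-hard even for additive utilities. With polynomially bounded integer costs, $d^{-1/6+\varepsilon}$ is NP-hard (Theorem 2). This is our main result.
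- When the order is known in advance and binds the benchmark as well, the ratio $\frac{e-1}{2e-1}-\varepsilon\approx0.387$ is achievable for every fixed $d$ (Theorem 3). The ratio $1-1/e$ is NP-hard already for $d=2$ (Theorem 4).

Algorithms for a fixed number of budgets usually enumerate the few expensive elements of a solution. Theorem 2 shows that nothing can replace this step, up to a factor independent of $d$, when the policy chooses the order. In the hard instances, a feasible solution has only a constant number of valuable elements. The difficulty is that an item probed in the hope of one state can no longer be probed for another.

The exponents in Theorems 1 and 2 do not match. We also do not determine the best ratio for a single budget.

*Related works.* For deterministic instances with a fixed number of budgets, Frieze and Clarke (1984) gave a PTAS for additive utilities, and Kulik et al. (2013) obtained $1-1/e-\varepsilon$ for monotone submodular ones. Dean et al. (2005) studied multidimensional stochastic packing without rejections. Their polynomial inapproximability bounds take $d$ to be part of the input, where deterministic packing is already hard.

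For additive utilities, Bhalgat et al. (2011) and Li and Yuan (2013) gave approximation schemes for stochastic knapsack that enlarge the budget by a factor $1+\varepsilon$. The latter work includes the model with rejections. Fu et al. (2018) gave a PTAS for adaptively probing and committing to a constant number of items with additive values.

For one budget and adversarial order, Jiang et al. (2022) obtained $1/(3+e^{-2})$ for additive utilities, which is tight against the expected-cost relaxation. Qiu and Singla (2022) obtained $1/13.4$ for monotone submodular utilities with deterministic costs. The optimal online policy is used as a benchmark by Anari et al. (2019) and Papadimitriou et al. (2021). We are not aware of an earlier hardness factor for probing with rejections that grows with a constant number of budgets.

Our split into small and large elements follows Tang (2019) and Kulik et al. (2013). The rounding uses attenuation, as in Alaei (2014), and simulation of unavailable items, as in Yang et al. (2022). The reduction starts from conflicts between accepting views of a PCP verifier, an idea of Feige et al. (1996).

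## 2. Preliminaries and Problem Formulation

**Items and States.** There are $I$ items and $S$ states. An *element* is an item-state pair $a=(i,s)$, and $i(a)$ denotes its item. Item $i$ is in state $s$ with known probability $p_a$, independently of the other items.

Each element has a cost vector $c(a)\in\mathbb Q_{\ge0}^d$. Except in the reductions, we scale all $d$ budgets to $1$. A set of elements is *feasible* if they belong to distinct items and their total cost respects every budget. Probabilities and costs are listed in binary, and $n$ is the length of the input.

We do not assume that costs increase with the state (Assumption 1 of Tang 2019). Our algorithms do not need that assumption, and the instances of Theorem 2 do not satisfy it.

**Submodular Utilities.** The utility $h$ is a monotone submodular function on sets of elements, with $h(\emptyset)=0$, given by a value oracle. This includes the lattice-submodular utilities of Tang (2019). Write $h(A\mid U)=h(A\cup U)-h(U)$, and let $H$ be the multilinear extension of $h$.

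We use two standard facts (Calinescu et al. 2011). Suppose that $R$ contains at most one element of each item, independently across items, and has marginals $\mathbf y$. Then $\mathbb E[h(R)]\ge H(\mathbf y)$. Also, $H(b\mathbf y)\ge bH(\mathbf y)$ for $b\in[0,1]$.

**Adaptive Policy and Problem Formulation.** A policy probes each item at most once, in an adaptively chosen order. It accepts or rejects each observed element before the next probe, and its accepted set must always be feasible. Let $\mathrm{OPT}$ be the largest expected utility of a policy. It is attained by a deterministic policy.

## 3. Algorithm Design

Given a threshold $\theta\in(0,1)$, call an element *small* if all its costs are at most $\theta$, and *large* otherwise. Let $\mathrm{OPT}^{small}$ and $\mathrm{OPT}^{large}$ be the optimal values when only small, or only large, elements may be accepted. One can simulate an optimal policy and keep only one kind of element, so subadditivity gives
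$$\mathrm{OPT}\le \mathrm{OPT}^{small}+\mathrm{OPT}^{large}.\tag{1}$$

Our algorithm, **Replan**, sets $\the\theta=1/3$. It runs $\pi^{small}$ with probability $1/5$ and $\pi^{large}$ otherwise.

**The policy $\pi^{small}$.** Let $P$ be the set of vectors $\mathbf y$, indexed by small elements, with $0\le y_a\le p_a$ and $\sum_a y_ac(a)\le\mathbf 1$. The acceptance probabilities of any policy for small elements lie in $P$. Continuous greedy therefore finds, in polynomial time, a point $\mathbf y\in P$ with
$$\mathbb E[H(\mathbf y)]\ge(1-1/e-\varepsilon)\,\mathrm{OPT}^{small}\tag{2}$$
(Calinescu et al. 2011; Tang 2019, Lemma 1). Polynomially many samples suffice because $p_ah(\{a\})\le\mathrm{OPT}^{small}$ for every small $a$.

The policy has a parameter $b\in[0,1]$, and Replan uses $b=1/(6\sqrt d)$. It probes the items in any fixed order and makes an observed small element $a$ *active* with probability $by_a/p_a$. It accepts an active element if the earlier active elements cost at most $1-\theta$ in every budget.

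**The policy $\pi^{large}$.** Expected costs are too weak a relaxation for large elements. Consider $d$ deterministic items of value $1$, where item $j$ costs $1$ in budget $j$ and $1/d$ in the others. Only one item fits, but taking half of each satisfies all budgets. We use a stronger relaxation.

A feasible set has at most $2d$ large elements. Let $L=6d$. A *path* $\omega$ is a sequence of $L$ symbols, each a large element or a blank $\bot$, whose elements are distinct and form a feasible set. Inside $h$, a sequence stands for its set of elements.

Write $\omega\sqsupseteq\sigma$ if $\sigma$ is a prefix of $\omega$, and put $z(\sigma)=\sum_{\omega\sqsupseteq\sigma}z_\omega$. The following program has nonnegative variables and size $n^{O(d)}$.

> **LP:** *Maximize* $\sum_\omega z_\omega h(\omega)$ **subject to** $\sum_\omega z_\omega=1$ and
>
> (a) $\sum_{k=1}^L x_{\omega,k,i}\le z_\omega$ for all $\omega,i$;
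>
> (b) $u_{\omega,k,a}\le x_{\omega,k,i(a)}$ for all $\omega,k$ and large $a$;
>
> (c) $\sum_a p_a u_{\omega,k,a}\le 2z_\omega$ for all $\omega,k$;
>
> (d) $z(\sigma a)=p_a\sum_{\omega\sqsupseteq\sigma}u_{\omega,k,a}$ for all $k$, all sequences $\sigma$ of length $k-1$, and large $a$.

The policy solves this program and then follows a simulated path, called its *plan*. In each round it examines only a fraction $\lambda=1/(4\sqrt L)$ of the items that the plan asks for. Each plan uses a given item with probability at most $\lambda$, and the plan changes about $\lambda L$ times. Since $\lambda^2L$ is small, an item is likely to be unprobed when it is needed.

> **Algorithm $\pi^{large}$.** Draw a plan $\omega$ from $z$. For $k=1,\dots,L$, perform the following round.
>
> 1. Let $\sigma$ be the first $k-1$ symbols of $\omega$. Set
> $$q_a=\frac{\lambda p_au_{\omega,k,a}}{2z_\omega},\qquad q=\sum_aq_a,\qquad \rho_i=1-\sum_{a:\,i(a)<i}q_a .$$
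> 2. For $i=1,\dots,I$, stopping at the first hit, *mark* $i$ with probability $\lambda x_{\omega,k,i}/z_\omega$. If $i$ is marked:
>    - Probe it if it has never been marked before. Otherwise draw a fresh sample of its state.
>    - If the resulting element $a$ is large, declare it a *hit* with probability $u_{\omega,k,a}/(2\rho_ix_{\omega,k,i})$.
>    - Accept $a$ if it is a hit and came from a real probe.
> 3. After a hit $a$, redraw $\omega$ from $z$ conditioned on the prefix $\sigma a$.
> 4. If there was no hit, keep $\omega$ with probability $(1-\lambda)/(1-q)$. Otherwise choose a symbol, giving weight $z(\sigma\bot)$ to $\bot$ and weight $z(\sigma a)/2$ to each element $a$. Redraw $\omega$ from $z$ conditioned on $\sigma$ followed by that symbol.

Constraint (c) gives $q\le\lambda$, so $\rho_i\ge1/2$. Together with (a) and (b), this shows that all probabilities are valid. Every hit belongs to the final plan, so the accepted set is feasible.

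**Theorem 1.** *For $d$ budgets and a monotone submodular utility, Replan runs in time $n^{O(d)}$, never exceeds a budget, and has expected utility at least $\mathrm{OPT}/(100\sqrt d)$.*

The proof uses four lemmas.

**Lemma 1.** *Fix $\theta$, $b$ and $\mathbf y$. Let $\beta$ be the probability that all active elements together cost at most $1-\theta$ in every budget. Then $\pi^{small}$ has expected utility at least $\beta bH(\mathbf y)$.*

*Proof:* Let $R$ be the active set. Let $R_i$ and $R_{>i}$ be its parts on item $i$ and on the later items. Let $\chi_i$ indicate that the active elements before $i$ cost at most $1-\theta$ in every budget.

Add the accepted elements in reverse order. By submodularity, their utility is at least $\sum_i\chi_i\,h(R_i\mid R_{>i})$. The two factors in each term are independent, and $\mathbb E[\chi_i]\ge\beta$. The expectation is thus at least $\beta\,\mathbb E[h(R)]\ge\beta bH(\mathbf y)$. $\square$

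**Lemma 2.** *The value of* **LP** *is at least $\mathrm{OPT}^{large}/2$.*

*Proof:* Take an optimal deterministic policy for large elements. Before each probe, it has a set of states that it would accept. Call the probability of this set the *hazard* of the probe.

Divide an execution into rounds. A round ends with symbol $a$ when $a$ is accepted. It ends with symbol $\bot$ when a rejected probe brings the round's total hazard to at least $1$. If the policy stops, fill the remaining positions with $\bot$. Cut the policy off after $L$ rounds.

The expected total hazard equals the expected number of acceptances, which is at most $2d$. An execution that is cut off has at least $L-2d=4d$ rounds of hazard at least $1$. By Markov's inequality, this has probability at most $1/2$.

Given any such execution, the remainder of the policy is a feasible policy on the unprobed items. By submodularity, it adds at most $\mathrm{OPT}^{large}$ in expectation. The truncated policy therefore earns at least $\mathrm{OPT}^{large}/2$.

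Let $z_\omega$ be the probability that its path is $\omega$. Let $x_{\omega,k,i}$ be the probability that, in addition, it probes $i$ in round $k$. Let $u_{\omega,k,a}$ be the probability that the path is $\omega$ and that it probes $i(a)$ in round $k$ while willing to accept $a$.

Constraint (a) holds because an item is probed at most once, and (b) is immediate. Constraint (c) holds because every round has total hazard at most $2$. For (d), consider the event that the first $k-1$ symbols are $\sigma$ and the policy probes $i(a)$ in round $k$ while willing to accept $a$. This event is determined before the state of $i(a)$ is seen. Given the event, the next symbol is $a$ with probability $p_a$. $\square$

**Lemma 3.** *At the start of each round, the plan has law $z$ and is independent of which earlier rounds redrew it. Each round redraws with probability $\lambda$. For $|\sigma|=k-1$, the event $\mathcal E_{\sigma,a}$ that round $k$ has prefix $\sigma$ and hit $a$ has probability $\lambda z(\sigma a)/2$.*

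*Proof:* A first probe is distributed as a fresh sample. Hence the marks, hits and redraws of a round depend on the past only through the plan.

Given the plan, induction on $i$ shows that Step 2 reaches item $i$ with probability $\rho_i$ and hits $a$ with probability $q_a$. The plan is then kept with probability exactly $1-\lambda$.

Now argue by induction on $k$, conditioning on which earlier rounds redrew. The plan has law $z$, so (d) gives $\Pr[\mathcal E_{\sigma,a}]=\lambda z(\sigma a)/2$. The probability of prefix $\sigma$ together with a redraw in Step 4 is
$$\lambda z(\sigma)-\frac\lambda2\sum_az(\sigma a)=\lambda\Big(z(\sigma\bot)+\frac12\sum_az(\sigma a)\Big).$$
Step 4 divides this probability according to the terms on the right.

Steps 3 and 4 together therefore redraw with any given prefix $\sigma'$ of length $k$ with probability $\lambda z(\sigma')$. The round ends with a redrawn plan $\omega$ with probability $\lambda z_\omega$, and with a kept plan $\omega$ with probability $(1-\lambda)z_\omega$. This completes the induction. $\square$

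**Lemma 4.** *The expected utility of $\pi^{large}$ is at least $\lambda\,\mathrm{OPT}^{large}/8$.*

*Proof:* Fix $\sigma$ and $a$ with $z(\sigma a)>0$, and let $k=|\sigma|+1$ and $i=i(a)$. We bound the probability that $i$ was marked before round $k$, given $\mathcal E_{\sigma,a}$.

Condition further on the plan and outcome of each of the first $k$ rounds. An outcome is a particular hit, a redraw without a hit, or keeping the plan. No earlier hit is on item $i$, because earlier hits occur in $\sigma$ and a path uses distinct items.

Under this conditioning, the marks of a round $l<k$ depend only on its plan $\omega$ and its outcome. Put $\xi=\lambda x_{\omega,l,i}/z_\omega$. The conditional probability that $i$ is marked in round $l$ is bounded as follows.

- If the hit is on an item before $i$, the probability is $0$.
- If the hit is on an item after $i$, we learn about $i$ only that it was reached and was not a hit. The probability is at most $\xi$.
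- If there is no hit, the probability is at most $\xi/(1-\lambda)\le2\xi$.

By (a), the rounds between two consecutive redraws contribute at most $2\lambda$ in total. If there are $J$ redraws before round $k$, the probability of an earlier mark is thus at most $2\lambda(1+J)$. By Lemma 3, $J$ is independent of $\mathcal E_{\sigma,a}$ and has mean at most $\lambda L$. Consequently,
$$\Pr[i\text{ was marked earlier}\mid\mathcal E_{\sigma,a}]\le2\lambda+2\lambda^2L\le\tfrac12 .$$

So $a$ is accepted after prefix $\sigma$ with probability at least $\lambda z(\sigma a)/4$. All previously accepted elements lie in $\sigma$, so $a$ then adds at least $h(\{a\}\mid\sigma)$. The expected utility is at least
$$\frac\lambda4\sum_{\sigma,a}z(\sigma a)\,h(\{a\}\mid\sigma)=\frac\lambda4\sum_\omega z_\omega h(\omega).$$
Lemma 2 finishes the proof. $\square$

**Proof of Theorem 1:** In each budget, the total active cost in $\pi^{small}$ is a sum of independent variables in $[0,1/3]$, with mean at most $b$. By the Chernoff bound, it exceeds $2/3$ with probability at most $(3eb/2)^2<1/(2d)$. Hence $\beta\ge1/2$.

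Lemma 1 and (2), with $\varepsilon=0.03$, show that $\pi^{small}$ earns at least $\mathrm{OPT}^{small}/(20\sqrt d)$. Lemma 4 shows that $\pi^{large}$ earns at least $\mathrm{OPT}^{large}/(80\sqrt d)$. Weighting these by $1/5$ and $4/5$ and applying (1) gives the theorem. $\square$

## 4. Hardness of Approximation

**Theorem 2.** *For every $\varepsilon>0$ and every sufficiently large constant $d$, it is NP-hard to approximate $\mathrm{OPT}$ within a factor $d^{-1/3+\varepsilon}$. This holds even when $h$ is additive with values in $\{0,1\}$. If all costs and budgets must be polynomially bounded integers, the same holds with the factor $d^{-1/6+\varepsilon}$.*

Utilities in our instances are bounded by a constant, so the value of a policy can be estimated by simulation. A polynomial-time policy with either ratio would therefore put NP in BPP.

The instances proceed in stages. In each stage, an item stands for a claim about an assignment to a constraint system. Once a claim is accepted, later stages draw on items whose claims contradict it. A policy that probes only true claims never wastes an item it will need. If there is no good assignment, most acceptances use up a fixed share of the items needed later.

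**The source problem.** We use the following theorem of Samorodnitsky and Trevisan (2000). For a constant integer $k\ge2$, put
$$q=k^2+2k,\qquad D=4^k,\qquad r=2^{k^2-1}.$$
Consider a list of $M$ Boolean constraints, each reading $q$ variables and accepting at most $D$ answer strings. It is NP-hard to distinguish the following cases.

- **Yes:** some assignment satisfies at least $M/2$ constraints.
- **No:** every assignment satisfies at most $M/r$ constraints.

A *view* is a constraint together with a satisfying assignment to its variables. Let $V$ be the set of views. We have $|V|\le DM$, and we may assume $V\ne\emptyset$. Add at least one dummy to obtain a set $W\supset V$ whose size is the next power of two.

For $v\in V$, define a distribution $\nu_v$ on $W$ by three uniform choices:

1. Choose one of the $q$ variables read by $v$.
2. Choose an occurrence of that variable in the list of constraints.
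3. Choose an index in $[D]$.

If the chosen constraint has a view with that index, and this view disagrees with $v$ on the chosen variable, output the view. Otherwise output a fixed dummy.

Set $\kappa=1/(rq^2D)$. A *filling* starts with the zero function $\ell:W\to[0,1]$ and increases one coordinate at a time. A step at $v\in V$ is *clean* if $\sum_w\nu_v(w)\ell(w)<\kappa$ just before the step. Otherwise it is *dirty*.

**Lemma 5.** *In the Yes case there is a set $A\subseteq V$ with $|A|\ge M/2$ and $\nu_v(A)=0$ for all $v\in A$. In the No case, the clean steps of any filling have total size at most $2M/r$.*

*Proof:* In the Yes case, take the views that agree with the assignment.

In the No case, let $n_t$ be the number of occurrences of variable $t$. For a bit $b$, let $F(t,b)$ be the sum of $\ell(v)$ over these occurrences and over the views $v$ of the corresponding constraint that set $t=b$.

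Define $\psi(t)$ to be the bit for which $F(t,b)$ first reaches $n_t/(rq)$. Set $\psi(t)=0$ if neither does. Once this threshold is reached, every view $v$ that disagrees with $\psi$ on $t$ satisfies
$$\sum_w\nu_v(w)\ell(w)\ge\frac1{q\,n_tD}\cdot\frac{n_t}{rq}=\kappa .$$
The clean steps at such views all occur earlier, and their total size is less than $n_t/(rq)$.

Since $\sum_tn_t=qM$, the views that disagree with $\psi$ contribute at most $M/r$. At most $M/r$ views agree with $\psi$, and each contributes at most $1$. $\square$

**Items.** Define
$$m=r,\qquad T=r/\kappa,\qquad K=mT=r^3q^2D,$$
$$Z_0=mT^2|V|^m|W|^T,\qquad Z=K^2DZ_0 .$$
A *label* is a pair $(v,z)\in V\times[Z]$, and $z$ is its *tag*. A *record* is an $m$-tuple of labels. A *history* is a sequence of at most $T-1$ records. The set $\Sigma$ of histories has polynomial size, because $m$ and $T$ are constants.

Each item $x$ has a coordinate $x(\sigma)\in[m]\times W$ for every history $\sigma$. We choose the item set $\Omega$ so that any $2T$ coordinates of a uniformly random item are independent and uniform.

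To do so, take all polynomials of degree less than $2T$ over the smallest field of characteristic two with at least $\max(|\Sigma|,m|W|)$ elements. Evaluate them at a distinct point for each history, and apply a balanced map to $[m]\times W$. Finally, repeat every item $|\Sigma|$ times. The size of $\Omega$ is polynomial.

For a record $\tau$ with views $v_1,\dots,v_m$, put $\gamma_\tau(j,w)=|W|\,\nu_{v_j}(w)$. This function has mean $1$ on $[m]\times W$. For a sequence $\sigma=(\tau_1,\dots,\tau_g)$ with $0\le g\le T$, define
$$\mu_\sigma(x)=\frac1{|\Omega|}\prod_{l=1}^{g}\gamma_{\tau_l}\big(x(\tau_1,\dots,\tau_{l-1})\big).$$
By independence, $\mu_\sigma$ is a probability measure on items. If $\sigma$ is a history, then $x(\sigma)$ is uniform under $\mu_\sigma$. Let $\mu_{\sigma,j,w}$ be $\mu_\sigma$ conditioned on $x(\sigma)=(j,w)$. The definitions give
$$\mu_{\sigma\tau}=\frac1m\sum_{j=1}^m\sum_{w\in W}\nu_{v_j}(w)\,\mu_{\sigma,j,w}.\tag{3}$$
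In particular, $\mu_{\sigma\tau}$ does not depend on the tags in $\tau$.

**States.** For each history $\sigma$, index $j\in[m]$ and label $(v,z)$, item $x$ is in state $(\sigma,j,v,z)$ with probability
$$\frac{\mu_{\sigma,j,v}(x)}{MZ}.\tag{4}$$
For fixed $x$ and $\sigma$, at most one pair $(j,v)$ contributes. Repetition ensures that $\mu_{\sigma,j,v}(x)\le1/|\Sigma|$. The probabilities thus sum to at most $1$.

With the remaining probability the item is *null*, with value and cost zero. We ignore null states from now on. Every other state has value $1$.

The *stage* of $(\sigma,j,v,z)$ is $g=|\sigma|+1$, and its *slot* is $(g,j)$. There are $K$ slots. A collection of states is *consistent* if:

- no two of them share a slot, and
- there are records $\tau_1,\dots,\tau_T$ such that each state in slot $(g,j)$ has history $(\tau_1,\dots,\tau_{g-1})$ and label $\tau_g(j)$.

**Lemma 6.** *Costs can be chosen so that states of distinct items are feasible together exactly when they are consistent. This can be done with $4K$ budgets and integers of polynomial bit length, or with $K^2$ budgets and polynomially bounded integers.*

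*Proof:* For states in distinct slots, consistency is equivalent to two conditions on each pair in slots $(g,j)$ and $(g',j')$ with $g\le g'$:

1. The first history is a prefix of the second.
2. If $g<g'$, the first label is entry $j$ of record $g$ in the second history.

Indeed, given these conditions, take the longest history and complete the next record using the labels of the last stage.

Each condition is an equality between two *keys*, which we number in a polynomial range $[Q]$. Fix a slot and one of the two conditions, and create two budgets of size $B=3K(K+1)^Q$. A state in this slot with key $t$ pays
$$B-K(K+1)^t\quad\text{and}\quad B-K(K+1)^{Q+1-t}.$$
A state in another slot that the condition compares with it, having key $t'$, pays $(K+1)^{t'}$ and $(K+1)^{Q+1-t'}$. All other states pay zero.

Two states in the same slot cannot fit, so a feasible collection has at most $K$ states. If the slot is empty, both budgets hold. If it is occupied, the first budget holds exactly when every $t'\le t$. The second holds exactly when every $t'\ge t$. This proves the first claim.

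For the second claim, use one unit budget per slot. For each pair of slots, combine its conditions into one equality $t=t'$ in a polynomial range $[Q']$. Enforce it by two budgets of size $Q'$, with costs $(t,Q'-t)$ and $(Q'-t',t')$. The number of budgets is $K+K(K-1)=K^2$. $\square$

**Lemma 7.** *In the Yes case, $\mathrm{OPT}\ge K/3$.*

*Proof:* Let $A$ be given by Lemma 5, and start with the empty history. With current history $\sigma$, do the following for each $j$. Probe all items in the supports of $\mu_{\sigma,j,v}$ for $v\in A$, and accept the first state of the form $(\sigma,j,v,z)$.

Form a record $\tau$ from the accepted labels. Fill its missing entries with arbitrary labels whose views lie in $A$. Continue with $\sigma\tau$, for $T$ stages in all. The accepted states are consistent.

No item is probed twice. Within a stage, different indices $j$ use disjoint items. Every item probed later lies in the support of $\mu_{\sigma\tau}$. Its coordinate $x(\sigma)=(j,w)$ then has $\nu_{v_j}(w)>0$, so $w\notin A$.

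By (4), the success probabilities of the probes for one slot sum to $|A|/M\ge1/2$. The slot is therefore filled with probability at least $1-e^{-1/2}>1/3$. $\square$

A policy might try to protect in advance the few items that some later history needs. The tags prevent this.

Fix a set $X$ of items, a history $\sigma$ and an index $j$. Call a tag $z$ *bad* for $(X,\sigma,j)$ if there are a record $\tau$ whose $j$th tag is $z$, a history $\sigma'\sqsupseteq\sigma\tau$, and a pair $(j',w)$ such that
$$\mu_{\sigma',j',w}(X)<\mu_{\sigma\tau}(X)-1/T .$$

**Lemma 8.** *At most $Z_0$ tags are bad for any triple $(X,\sigma,j)$.*

*Proof:* Choose a witness for each bad tag. Group the bad tags by the views of the witnessing record. There are at most $|V|^m$ groups, and within a group $\mu_{\sigma\tau}$ is a single measure $\mu$.

For a tag $z$ in the group, the product formula gives $\mu_{\sigma',j',w}=\varphi_z\,\mu$. Here $0\le\varphi_z\le m|W|^T$, and $\varphi_z$ depends only on the coordinates at histories from $\sigma\tau$ to $\sigma'$.

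Different tags use disjoint sets of coordinates. These sets are also disjoint from the coordinates that define $\mu$. Two tags and $\mu$ together involve at most $2T$ coordinates. Hence, under $\mu$, the functions $\varphi_z$ are pairwise independent, with mean $1$ and variance at most $m|W|^T$.

If the group has $s$ tags, the Cauchy–Schwarz inequality gives
$$\frac sT\le\mathbb E_\mu\Big[\mathbf 1_X\sum_z(1-\varphi_z)\Big]\le\sqrt{s\,m|W|^T}.$$
Thus $s\le mT^2|W|^T$. Summing over the groups proves the lemma. $\square$

**Lemma 9.** *In the No case, $\mathrm{OPT}\le7K/r$.*

*Proof:* Fix a deterministic policy. Compare the stage of each accepted state with the largest stage accepted before it. Call the state *leading* if its stage is larger, *regular* if it is equal, and *late* if it is smaller. The first accepted state is leading.

An *epoch* begins just after a leading acceptance and lasts through the next one, or to the end. Its history $\sigma$ is that of the leading state that began it. By consistency, its regular states also have history $\sigma$.

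*Leading and late states.* There are at most $T=K/r$ leading states. In an epoch, $\sigma$ determines the at most $K$ states that could be accepted as late. By (4), each has total probability $1/(MZ)$ over all items. The expected number of late states is at most $TK/(MZ)\le1$.

*Regular states from clean probes.* In an epoch with history $\sigma$, let $\ell_j(w)$ be the $\mu_{\sigma,j,w}$-measure of the items probed since the epoch began. For each $j$, this is a filling.

A probe of an item with $x(\sigma)=(j,v)$ and $v\in V$ is a step of this filling, and is clean or dirty accordingly. By (4), it produces a state with history $\sigma$ with probability $1/M$ times the size of the step. Other probes cannot produce a regular state. Lemma 5 therefore bounds the expected number of regular states from clean probes by $Tm\cdot2/r=2K/r$.

*Bad tags.* Call a regular state $(\sigma,j,v,z)$ *exceptional* if $z$ is bad for $(X,\sigma,j)$, where $X$ contains all items probed up to and including its own. The set $X$ is determined before the state is seen.

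By Lemma 8 and (4), a probe produces an exceptional state with probability at most $Z_0/(MZ)$ times its step size. In one epoch, the steps at views have total size at most $m|V|\le mDM$. An exceptional state thus occurs with probability at most $KDZ_0/Z=1/K$. Executions that contain one contribute at most $1$ to the expected utility.

*Regular states from dirty probes.* Consider an execution with no exceptional state. Let $\tau_1,\dots,\tau_T$ witness the consistency of its final set, and write $\sigma_g=(\tau_1,\dots,\tau_{g-1})$.

Let $g_1<g_2<\cdots$ be the stages that have a regular state. Let $X_l$ be the set of items probed up to and including the last regular state of stage $g_l$. Let $N_l$ count the regular states of that stage that came from dirty probes. Put
$$X_0=\emptyset,\qquad\Phi_0=0,\qquad\Phi_l=\mu_{\sigma_{g_l}\tau_{g_l}}(X_l).$$

For every pair $(j,w)$,
$$\mu_{\sigma_{g_l},j,w}(X_{l-1})\ge\Phi_{l-1}-1/T.$$
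This is trivial for $l=1$. For $l>1$, it holds because the last regular state of stage $g_{l-1}$ is not exceptional.

The items probed in the epoch of stage $g_l$ lie outside $X_{l-1}$. Evaluate that epoch's fillings when the probed set is $X_l$, and let $v_1,\dots,v_m$ be the views of $\tau_{g_l}$. By (3),
$$\Phi_l\ \ge\ \Phi_{l-1}-\frac1T+\frac1m\sum_{j}\sum_w\nu_{v_j}(w)\ell_j(w)\ \ge\ \Phi_{l-1}-\frac1T+\frac{\kappa N_l}m .$$
The last inequality holds because the $N_l$ states have distinct indices $j$, and fillings only increase.

There are at most $T$ such stages, and $\Phi_l\le1$. Hence $\sum_lN_l\le2m/\kappa=2K/r$.

Adding all contributions gives $\mathrm{OPT}\le5K/r+2\le7K/r$. $\square$

**Proof of Theorem 2:** For constant $k$, the construction takes polynomial time. Lemmas 7 and 9 give a gap of $r/21$ between the two cases.

As $k$ grows, both $q$ and $D$ are $r^{o(1)}$, so $K=r^{3+o(1)}$. Consecutive values of $r$ differ by a factor $r^{o(1)}$. Given $d$, choose the largest $k$ with $4K\le d$, and add unused budgets. Then $r=d^{1/3-o(1)}$, which proves the first claim.

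For the second claim, use the other encoding in Lemma 6 and choose the largest $k$ with $K^2\le d$. Then $r=d^{1/6-o(1)}$. $\square$

## 5. Extension to Online Setting: A Known Arrival Order

Suppose now that items arrive in a known order. Let $\mathrm{OPT}_{on}$ be the value of the best policy that follows this order. Against this benchmark, the ratio no longer needs to decay with $d$.

**Theorem 3.** *For all constants $d$ and $\varepsilon>0$, and every monotone submodular utility, a polynomial-time online policy earns at least $\left(\frac{e-1}{2e-1}-\varepsilon\right)\mathrm{OPT}_{on}$ in expectation and never exceeds a budget.*

*Proof:* Assume $\varepsilon<1/2$, and set $\theta=\varepsilon^3/d$ and $b=1-2\varepsilon$. Inequality (1) also holds for online policies.

Run $\pi^{small}$ in the arrival order. In each budget, the active cost has mean at most $1-2\varepsilon$ and variance at most $\theta$. Chebyshev's inequality and a union bound give $\beta\ge1-\varepsilon$. By Lemma 1 and (2), the policy has ratio $1-1/e-O(\varepsilon)$ on small elements.

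A feasible set has at most $d/\theta$ large elements. The best online policy for them can be computed exactly by backward induction on the current item and the accepted set. This program has $n^{O(d/\theta)}$ states, because the current item determines which items remain available.

Run this second policy with probability $\frac{e-1}{2e-1}$, and run $\pi^{small}$ otherwise. Rescaling $\varepsilon$ proves the claim. $\square$

The deterministic ratio is nevertheless out of reach.

**Theorem 4.** *There is a constant $c>0$ such that, with two budgets and costs given in binary, it is NP-hard to approximate $\mathrm{OPT}_{on}$ within $1-1/e-c$. This holds for weighted coverage utilities and items with at most two states.*

*Proof:* We use two NP-hard gap problems.

- For some constant $\Delta$, given $k$ and a graph of maximum degree at most $\Delta$, distinguish independence number at least $k$ from independence number at most $k/4$ (Alon et al. 1995).
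- For any fixed $\varepsilon>0$, given $k'$ and a set system, distinguish two cases: either $k'$ sets cover the universe, or every family of $xk'$ sets covers at most a $1-e^{-x}+\varepsilon$ fraction (Feige 1998; see Ezra et al. 2024 for this form). Only bounded $x$ matters, since the bound is trivial for $x\ge\ln(1/\varepsilon)$.

Reduce one SAT instance to both problems. Let the graph have vertices $1,\dots,N$ and $F\ge1$ edges. Give each edge a private copy of the set system, with total weight $1/F$.

For each vertex $v$, each edge at $v$, and each set in that edge's copy, create a deterministic item covering that set. Let $Q$ be one more than the number of these items. An item of vertex $v$ costs $1$ in the first budget and $Q^v$ in the second. The budgets are $Fk'$ and $B=3Q^{N+1}$.

Vertices arrive in increasing order. After the items of $v$ comes a bonus item, which is null except with probability $p=\varepsilon/N^2$. If present, it covers a private point of weight $1/(\Delta^2kp)$ and costs $(0,\,B-Q^v+1)$. Provided no earlier bonus was accepted, it fits exactly when no item of $v$ was accepted.

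In the Yes case, take an independent set $U$ of size $k$. Cover each edge using $k'$ items of an endpoint outside $U$. If a bonus appears at a vertex of $U$, accept it and stop. This policy earns at least
$$(1-\varepsilon)(1+\Delta^{-2}).$$

In the No case, fix a deterministic policy. Let $X$ be the set it accepts when all bonuses are null, and let $U$ be the set of vertices with no item in $X$. The bonus of $v$ is accepted with probability at most $p(\mathbf 1_{v\in U}+Np)$. The policy therefore earns at most
$$h(X)+\frac{|U|}{\Delta^2k}+2\varepsilon .$$

Let $\gamma$ be the fraction of edges not contained in $U$. These edges share at most $Fk'$ sets. By Jensen's inequality,
$$h(X)\le\gamma(1-e^{-1/\gamma})+\varepsilon\le1-\frac1e-\frac{1-\gamma}4+\varepsilon .$$
The last step holds because $\gamma(1-e^{-1/\gamma})$, extended by $0$ at $\gamma=0$, has derivative at least $1-2/e>1/4$ on $(0,1]$.

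The set $U$ contains at least $|U|-k/4$ edges. Also $N/(\Delta+1)\le k/4$, so $F\le\Delta N/2\le\Delta^2k/4$. Hence
$$\frac{1-\gamma}4\ge\frac{|U|-k/4}{\Delta^2k}.$$
The policy thus earns at most $1-1/e+\Delta^{-2}/4+3\varepsilon$. Since $1/4<1-1/e$, a small enough $\varepsilon$ makes the ratio of the two values less than $1-1/e$ by a constant. $\square$

## 6. Conclusion

With a fixed number $d$ of exact budgets and arbitrary state-dependent costs, the optimal adaptive policy can be approximated within $\Omega(d^{-1/2})$, and the factor $d^{-1/3+\varepsilon}$ is NP-hard for large $d$. The optimal policy for a known arrival order admits a ratio independent of $d$, although $1-1/e$ is NP-hard already for two budgets. The exact exponent for adaptive order and the exact constant for known order are not determined here.
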